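# A Square Law for Sketching Kolmogorov-Smirnov Tests over Finite Set Systems

Claude

*Autonomous unpublished manuscript*

**Abstract—We determine, up to polylogarithmic factors, how many bits of a sample must be kept so that a Kolmogorov-Smirnov type test can be run on it later. Let $\mathcal H$ be any nontrivial family of subsets of a finite domain $X$. Let $m$ be the number of equally weighted points needed, in the worst case, to approximate a distribution within $\epsilon$ on all these sets; for half-lines, such points are a list of quantiles. A sample of $n\ge C\epsilon^{-2}\ln(2|\mathcal H|)$ independent observations is reduced to a sketch. The sketch is then compared with a second, uncompressed sample, or with a distribution that was not known in advance. We show that, with shared randomness, $\tilde\Theta(1+m^2/n)$ bits are necessary and sufficient to detect a difference of $\epsilon$. The hidden factors are polylogarithmic in $|X|$, $|\mathcal H|$ and $1/\epsilon$. The two-sample lower bound allows any amount of interaction. At the resolution of the uncompressed test, on grids of polynomial size, the answer is polylogarithmic for the classical test and $\tilde\Theta(n^{(d-1)/(d+1)})$ for halfspaces in fixed dimension $d$. The general upper bound concerns the size of the sketch, not the time or working memory needed to compute it.**

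## I. Introduction

A measurement device can often keep or transmit only a small part of what it observes, and the question to be asked of the data may come later. One may wish to know whether the data follow some model, or whether they follow the same law as data collected elsewhere. The Kolmogorov-Smirnov test answers both questions by finding the half-line on which two distributions differ most. Replacing half-lines by another family $\mathcal H$, such as boxes or halfspaces, gives a test of the same kind for other types of data. We call all of these *KS tests*.

Lall [14] showed that the classical test on $n$ points can be run from a quantile sketch of size $O(\sqrt n\log n)$. He asked whether testing can take less space than any quantile sketch, and which other tests can be performed in sublinear space. Both questions make sense for every $\mathcal H$. The counterpart of a list of quantiles is an *$\epsilon$-approximation*: a list of $m$ points that gives every set in $\mathcal H$ nearly its correct mass.

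We answer both questions for the size $b$ of the stored sketch, for KS tests on independent observations from a finite domain. Up to polylogarithmic factors, and until $b$ itself becomes polylogarithmic,

$$\frac bn\approx\Big(\frac mn\Big)^2 .$$

In words, the best compression ratio for testing is the square of the best compression ratio for approximating the data by points.

The saving comes from the null hypothesis. Under it, the tester already has data resembling the sample, so the sketch has to pay only for the sampling noise. If the tester's data do not suffice to decode the sketch, that is itself a reason to reject. The difficulty is that a good coordinate system for the noise depends on the underlying distribution, which is unknown when the sketch is made.

### A. Applications

The following consequences hold at the resolution $\epsilon\approx n^{-1/2}$ of the uncompressed test, on domains of size polynomial in $n$. Section VII gives the details.

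**Ordered data and boxes:** For the classical test, and for boxes in fixed dimension, polylogarithmically many bits replace about $\sqrt n$ points.

**Spatial data:** The halfplane test needs $\tilde\Theta(n^{1/3})$ bits, while an $\epsilon$-approximation has $\tilde\Theta(n^{2/3})$ points. Every family of fixed VC dimension $d\ge2$ has sketches of $\tilde O(n^{(d-1)/(d+1)})$ bits, and halfspaces in dimension $d$ show that this is tight.

**Bit strings:** The test that compares all parities needs $\tilde\Theta(n)$ bits. No sketch is substantially smaller than the data.

### B. Contributions

In the upper bounds, the sketch and the tester share a random seed, and the tester has its own sample or distribution in full.

- For every $\mathcal H$ we construct a sketch of $\tilde O(1+m^2/n)$ bits (Theorem 1). On arbitrary data, with high probability, the tester either rejects outright or recovers the KS statistic within $\epsilon$. Outright rejection is unlikely under the null hypothesis. No additional observations are needed.
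- For every $\mathcal H$ and $n\ge\epsilon^{-2}$ we prove a lower bound that matches up to polylogarithmic factors (Theorem 2). It applies to any test that detects distance $\epsilon$, whether or not it estimates the statistic.

**Organization:** Section II reviews earlier work and Section III sets up the problem. Section IV builds a randomized estimate of the sample, which Section V compresses into a sketch for both tests. Section VI proves the lower bound. Section VII combines the bounds and chooses $\epsilon$, and Section VIII concludes.

## II. Related Work

Lall's algorithms [14] extract an $\epsilon$-approximation from a quantile sketch. Such approximations can be maintained for many other families [1], and their size is governed by discrepancy [18], [20]. For halfspaces at the optimal sample size, we know of no earlier sketch that is polynomially smaller than an $\epsilon$-approximation.

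Lebeda and Tětek [15] test for Kolmogorov distance $\epsilon$ on the line with $O(\epsilon^{-2})$ observations and $O(\log^4(1/\epsilon))$ words of working memory. Their algorithm must know the null distribution while it reads the stream. Identity testing against general classes of distinguishers is studied in [8].

The closest work is that of Andoni, Malkin and Nosatzki [3], who introduced two-party distribution testing. For constant total variation distance, and $n$ above the information-theoretic minimum, they show that the communication needed is $\tilde\Theta(1+|X|^2/n^2)$; see also [10]. Total variation is the case in which $\mathcal H$ contains all subsets of $X$. There $\ln|\mathcal H|$ is linear in $|X|$, so our bounds do not recover theirs. Our bounds are tight whenever $\ln|X|$ and $\ln|\mathcal H|$ are polylogarithmic, and the cost then decays as $1/n$.

Our upper bound borrows several ideas from private data analysis, which is known to be closely related to replicable estimation [9]. We use multiplicative weights [12] and the exponential mechanism [21]. Fitzsimons [11] also randomizes over whole multiplicative-weights transcripts. Splitting queries into a part answered with Gaussian noise and a residual goes back to Nikolov, Talwar and Zhang [22]. Auditing a hypothesis with tests that depend on that hypothesis is familiar from multicalibration [13]. The final compression step follows Braverman and Rao [7], using exponential clocks as in [16].

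Our lower bound uses the cut-and-paste property of protocols [4] and the Fisher information bound of Barnes, Han and Özgür [5]. We use them to turn an arbitrary test into a factorization of part of the incidence matrix of $\mathcal H$.

## III. Preliminaries

### A. Problem Definition

Let $X$ be a finite set and $\mathcal H$ a family of subsets, at least one of which is neither empty nor $X$. We identify sets with their indicator functions and write $Pf=\sum_xP(x)f(x)$. Define

$$\|P-Q\|_{\mathcal H}=\max_{h\in\mathcal H}|Ph-Qh|.$$

The empirical distribution of a list $S$ of points is $P_S$. The one-sample KS statistic is $\|P_S-Q\|_{\mathcal H}$ and the two-sample statistic is $\|P_S-P_T\|_{\mathcal H}$.

Throughout, $0<\epsilon,\delta\le1/2$ and $L=\ln(|X||\mathcal H|/(\epsilon\delta))$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Tildes hide powers of $L$, with $\delta$ constant.

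**Definition 1:** A *$b$-bit $(n,\epsilon)$-test* consists of an encoder and a tester. They share a random seed that is independent of the data and is not counted in $b$. The encoder maps $n$ independent observations from an unknown $P$ to $b$ bits. The tester receives these bits and either a distribution $Q$ (one-sample case) or $n$ independent observations from an unknown $Q$ (two-sample case). The encoder is not told $Q$. The tester must accept with probability at least $2/3$ if $P=Q$, and reject with probability at least $2/3$ if $\|P-Q\|_{\mathcal H}>\epsilon$.

Unlike [14], we allow arbitrary computation on the data values.

### B. $\epsilon$-Approximations

**Definition 2:** $m(\epsilon)$ is the least $m$ such that every distribution $P$ on $X$ has a list $S$ of $m$ points from its support, repetitions allowed, with $\|P_S-P\|_{\mathcal H}\le\epsilon$.

Random sampling and Hoeffding's inequality give $m(\epsilon)\le C\epsilon^{-2}\ln(2|\mathcal H|)$.

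Fix $x_0\in X$. Complementing a set does not change $\|\cdot\|_{\mathcal H}$, so we assume $h(x_0)=0$ for all $h$. Let $A$ be the nonzero matrix with entries $A(h,x)=h(x)$.

For a real matrix $M$, the norm $\gamma_2(M)$ is the least $\gamma$ such that $M_{ij}=\gamma\langle u_i,v_j\rangle$ for some Euclidean vectors of length at most 1. Repeating or deleting columns does not increase it. We use the following facts, where $\|\cdot\|_*$ is the sum of the singular values.

- **(F1)** $\gamma_2(M)=\max\|W^{1/2}MW'^{1/2}\|_*$, over nonnegative diagonal $W,W'$ of trace 1 [19, Theorem 2.4].
- **(F2)** If each column of $M$ is a column of $M_1$ or $M_2$, then $\gamma_2(M)^2\le\gamma_2(M_1)^2+\gamma_2(M_2)^2$ [19, Lemma 2.6].
- **(F3)** For $M\neq0$, $\gamma_2(M)\le C\ln(2\operatorname{rank}M)\max|\det B|^{1/r}$, over all $r$ and all $r\times r$ submatrices $B$ [19, Theorem 3.1].
- **(F4)** If $M$ has $p$ rows, some sign vector $\sigma$ has $\|M\sigma\|_\infty\le C\sqrt{\ln(2p)}\,\gamma_2(M)$ [19, inequality (2)].
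- **(F5)** For every matrix $Z$, $\sum_{i,j}M_{ij}Z_{ij}\le2\gamma_2(M)\max s^\top Zs'$, over sign vectors $s,s'$. This is Grothendieck's inequality [23].

Let $\Gamma(k)$ be the largest $\gamma_2$ norm of a matrix formed from $k$ columns of $A$, repetitions allowed. Then $\Gamma(k)\ge1$, and (F2) gives

$$\Gamma(jk)\le\sqrt j\,\Gamma(k)\qquad(j=1,2,\dots).\tag{1}$$

The next two observations say that $m(\epsilon)$ is roughly the point where $\Gamma(k)/k$ falls to $\epsilon$. They adapt the volume argument of [17] and the halving argument of [20].

**Observation 1:** Let $m=m(\epsilon)$. Some $k\le Cm\ln^2(2m)$ satisfies $\Gamma(k)\le\epsilon k/32$.

*Proof:* Let $B$ be a nonsingular $r\times r$ submatrix of $A$ with $r\le m$ and columns $x_1,\dots,x_r$. The distributions on $\{x_0,\dots,x_r\}$ correspond to the simplex $\{p\in\mathbb R^r:p\ge0,\ \sum_i p_i\le1\}$. Its image under $B$ has volume $|\det B|/r!$. By Definition 2, this image is covered by $\binom{m+r}{r}\le(2m)^r/r!$ cubes of side $2\epsilon$. Hence $|\det B|^{1/r}\le4\epsilon m$.

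Now (F3) gives $\Gamma(m)\le C\epsilon m\ln(2m)$. Take $k=jm$ with a suitable $j=O(\ln^2(2m))$ and apply (1). ■

**Observation 2:** If $\Gamma(k)\le\lambda\epsilon k$ with $\lambda\ge1$, then $m(\epsilon)\le C\lambda^2k\ln(2|\mathcal H|)$.

*Proof:* Fix $P$ and a positive integer $j$. For large $I$, some list of $2^Ijk$ points from the support of $P$ is within $\epsilon/2$ of $P$. We halve this list $I$ times.

To pass from $2N$ points to $N=2^ijk$ points, pair them up. Let $M$ have one column for each pair, equal to the difference of the two columns of $A$. Then $\gamma_2(M)\le2\Gamma(N)$. Keep one point from each pair according to the signs in (F4). By (1), the empirical distribution moves by

$$\frac{\|M\sigma\|_\infty}{2N}\le C\sqrt{\ln(2|\mathcal H|)}\,\frac{\lambda\epsilon}{\sqrt{2^ij}} .$$

For a suitable $j=O(\lambda^2\ln(2|\mathcal H|))$, these errors sum over $i\ge0$ to at most $\epsilon/2$. ■

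Together the observations give, for $\lambda\ge1$,

$$m(\epsilon)\le m(\epsilon/\lambda)\le C\lambda^2L^3m(\epsilon).\tag{2}$$

We also use Hoeffding's lemma, McDiarmid's inequality, symmetrization and the contraction principle in their standard forms [6].

## IV. A Randomized Estimate

In this section and the next, fix $k$ as in Observation 1, and put $\Gamma=\Gamma(k)$ and $\eta=\delta/9$.

### A. Splitting the Sets

The number $\Gamma$ controls only $k$ columns of $A$ at a time. We first show that it controls the whole matrix, up to a residual that is small under any one chosen distribution. The sampling step follows an argument of Rudelson and Vershynin [24].

**Lemma 1:** For every distribution $\nu$ on $X$ there are vectors $u_h$ and $\phi(x)$ of length at most 1 in a finite-dimensional Euclidean space, and functions $g_h:X\to[-1,1]$, such that for all $h$ and $x$,

$$h(x)=4\Gamma\big(\langle u_h,\phi(x)\rangle+g_h(x)\big),\qquad \nu (g_h^2)\le1/k .$$

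*Proof:* Let $\mathcal B$ be the convex hull of the matrices $2\Gamma ss'^\top$, with $s\in\{\pm1\}^{\mathcal H}$ and $s'\in\{\pm1\}^X$. We claim that some $B\in\mathcal B$, with rows $B_h$, satisfies $\nu((h-B_h)^2)\le16\Gamma^2/k$ for every $h$.

By the minimax theorem, it suffices to achieve this on average over $h$, for each distribution $w$ on $\mathcal H$. Give matrices the inner product and seminorm of $L_2(w\times\nu)$. Let $B$ be a point of $\mathcal B$ nearest to $A$, at distance $\Delta$. We must show $\Delta\le4\Gamma/\sqrt k$, and may assume $\Delta>0$. Put

$$Y=(A-B)/\Delta,\qquad f_s(x)=\sum_hw_hs_hY(h,x),\qquad\kappa=\max_s\nu|f_s| .$$

A nearest point maximizes $\langle\cdot,Y\rangle$ over $\mathcal B$. Hence $\langle B,Y\rangle=2\Gamma\kappa$ and $\langle A,Y\rangle=2\Gamma\kappa+\Delta$.

Draw $x_1,\dots,x_k$ independently from $\nu$. Applying (F5) to these $k$ columns gives

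$$\langle A,Y\rangle=\mathbb E\,\frac1k\sum_{i,h}w_hh(x_i)Y(h,x_i)\le2\Gamma\,\mathbb E\max_s\frac1k\sum_i|f_s(x_i)| .$$

Let $\sigma_i$ be independent random signs. By symmetrization and contraction, the last expectation is at most

$$\kappa+\frac2k\,\mathbb E\max_s\sum_i\sigma_if_s(x_i)=\kappa+\frac2k\sum_hw_h\,\mathbb E\Big|\sum_i\sigma_iY(h,x_i)\Big|\le\kappa+\frac2{\sqrt k}.$$

The final step uses Cauchy-Schwarz and $\|Y\|=1$. Thus $\Delta\le4\Gamma/\sqrt k$, proving the claim.

Write the matrix from the claim as a convex combination $B=2\Gamma\sum_j\alpha_js_js_j'^\top$. Set $(u_h)_j=\sqrt{\alpha_j}\,s_j(h)/2$, $\phi(x)_j=\sqrt{\alpha_j}\,s'_j(x)$ and $g_h=(h-B_h)/(4\Gamma)$. Then $|g_h|\le(1+2\Gamma)/(4\Gamma)\le1$, and the other requirements are immediate. ■

### B. Choosing the Distribution

We look for a $\nu$ that agrees with the sample on *its own* residuals $g_h$. The candidates form an infinite tree that is fixed before any data are seen.

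The nodes are the finite words $\omega$ over the alphabet $\mathcal H\times\{\pm1\}$. Each has a distribution $\nu_\omega$ and a fixed decomposition $(u^\omega_h,\phi^\omega,g^\omega_h)$ given by Lemma 1 for $\nu_\omega$. The empty word has the uniform distribution. If $\omega'$ is $\omega$ followed by $(h,\sigma)$, then

$$\nu_{\omega'}(x)=\Big(1-\frac1{2k}\Big)\frac{\nu_\omega(x)e^{\sigma g_h^\omega(x)}}{\nu_\omega (e^{\sigma g_h^\omega})}+\frac1{2k|X|}.$$

The function $\ell_\omega=\ln\nu_\omega$ takes values in $[-\Lambda,0]$, where $\Lambda=\ln(2k|X|)$. Put

$$\beta=k\ln(4|\mathcal H|/\eta),\qquad\tau^{-2}=2k^2\ln(2|\mathcal H|/\eta).$$

For a distribution $P$ on $X$, define a distribution on words by

$$q_P(\omega)\propto(4|\mathcal H|)^{-|\omega|}\exp(\beta P\ell_\omega).$$

The weights are summable because there are $(2|\mathcal H|)^j$ words of length $j$. We abbreviate $q_{P_S}$ to $q_S$.

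The *estimate* of a list $S$ is the random vector $y$ produced as follows.

1. Draw $\omega$ from $q_S$.
2. Put $z=P_S\phi^\omega+\tau\zeta$, where $\zeta$ is a standard Gaussian vector.
3. For each $h$, let $y_h$ be $4\Gamma(\langle u^\omega_h,z\rangle+\nu_\omega g^\omega_h)$, rounded to the nearest point of $\{0,\epsilon,\dots,\lceil1/\epsilon\rceil\epsilon\}$.

Let $\mathcal Y$ be the finite set of all vectors on this grid, and let $\mu_S$ be the law of $y$.

**Lemma 2:** For every $S$, with probability at least $1-2\eta$, we have $|y_h-P_Sh|\le\epsilon$ for all $h$.

*Proof:* Call $\omega$ bad if $\sigma(P_S-\nu_\omega)g>3/k$ for some sign $\sigma$ and some $g=g_h^\omega$. For each bad word choose one corresponding child $\omega'$. Since $e^a\le1+a+a^2$ for $|a|\le1$,

$$\ln\nu_\omega (e^{\sigma g})\le\sigma\nu_\omega g+1/k .$$

Also $\ln(1-1/(2k))\ge-1/k$. Therefore

$$P_S\ell_{\omega'}-P_S\ell_\omega\ge\sigma(P_S-\nu_\omega)g-2/k\ge1/k .$$

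It follows that $q_S(\omega')\ge q_S(\omega)e^{\beta/k}/(4|\mathcal H|)=q_S(\omega)/\eta$. Different words have different children, so the bad words have total probability at most $\eta$.

By the Gaussian tail bound, $|\tau\langle u_h^\omega,\zeta\rangle|\le1/k$ for all $h$, except with probability $\eta$. Outside these two events, the error before rounding is

$$4\Gamma\,\big|\tau\langle u_h^\omega,\zeta\rangle+(\nu_\omega-P_S)g_h^\omega\big|\le16\Gamma/k\le\epsilon/2 .$$

Rounding adds at most $\epsilon/2$. ■

## V. One-Sample and Two-Sample Tests

### A. Guessing the Estimate

The vector $y$ is too long to store. We show that it can be guessed reasonably well from an independent sample $T$ of the same distribution. Some care is needed because $\phi^\omega$ was chosen using $S$, so $P_S\phi^\omega$ may be unusually far from its population value. We repair this with a short correction. Put

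$$V=\beta^2\Lambda^2/n,\qquad t=\lceil V+\ln(1/\eta)\rceil,\qquad\rho=2\sqrt{t/n}.$$

The *guess* made from $T$ draws $\omega$ from $q_T$, draws independent uniform points $a_1,a_1',\dots,a_t,a_t'$ of $X$, and puts

$$z=P_T\phi^\omega+\xi+\tau\zeta,\qquad \xi=\frac\rho t\sum_{j=1}^t\big(\phi^\omega(a_j)-\phi^\omega(a'_j)\big).\tag{3}$$

It then computes $y$ from $(\omega,z)$ as in step 3 above. Let $\mu'_T$ be the law of this vector, and put

$$b_0=3V+2t\ln|X|+\Big(\frac{36}{n\tau^2}+2\Big)\ln\frac1\eta .$$

**Lemma 3:** Let $S$ and $T$ be independent i.i.d. samples from the same $P$, each of size at least $n$. Draw $y$ from $\mu_S$. Then $\mu_S(y)\le2e^{b_0}\mu'_T(y)$ with probability at least $1-8\eta$.

*Proof:* Let $(\omega,z)$ be drawn as in the estimate of $S$. We first compare the densities of this pair under the estimate and the guess.

*Step 1: the word.* If $|f|\le\Lambda$, Hoeffding's lemma gives $\mathbb E\,e^{\lambda(P_S-P)f}\le e^{\lambda^2\Lambda^2/(2n)}$, and likewise for $T$. Let $\bar\ell=\sum_\omega q_P(\omega)\ell_\omega$. For each fixed word $\omega$,

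$$\frac{q_P(\omega)}{q_T(\omega)}=\sum_{\omega'}q_P(\omega')e^{\beta(P_T-P)(\ell_{\omega'}-\ell_\omega)},\qquad\frac{q_S(\omega)}{q_P(\omega)}\le e^{\beta(P_S-P)(\ell_\omega-\bar\ell)} .$$

The inequality follows from the same identity for $S$ and Jensen's inequality. Hence

$$\mathbb E\,\frac{q_P(\omega)}{q_T(\omega)}\le e^{V/2},\qquad\mathbb E\Big(\frac{q_S(\omega)}{q_P(\omega)}\Big)^2\le e^{2V}.\tag{4}$$

By independence, $\mathbb E\sum_\omega q_S(\omega)^2/q_T(\omega)\le e^{3V}$. By Markov's inequality, the selected word satisfies $q_S(\omega)/q_T(\omega)\le e^{3V}/\eta$, except with probability $\eta$.

*Step 2: the correction.* Fix a word $\omega$. Call a list $S^*$ of the same length as $S$ typical if $\|(P_{S^*}-P)\phi^\omega\|\le2/\sqrt n$. Since $\mathbb E\|(P_S-P)\phi^\omega\|^2\le1/n$, the sample is typical with probability at least $3/4$.

Let $d_\omega(S)$ be the least fraction of entries that must be changed to make $S$ typical. The lower tail of McDiarmid's inequality gives $3/4\le\exp(-2n(\mathbb E d_\omega)^2)$, so $\mathbb Ed_\omega\le1/\sqrt n$. The upper tail then gives $\Pr[d_\omega(S)>\rho]\le e^{-2t}$.

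For the selected word, Cauchy-Schwarz and (4) bound the probability that $d_\omega(S)>\rho$ by

$$\sum_\omega q_P(\omega)\,\mathbb E\Big[\frac{q_S(\omega)}{q_P(\omega)}\mathbf 1\{d_\omega(S)>\rho\}\Big]\le e^{V-t}\le\eta .$$

Suppose that $d_\omega(S)\le\rho$, and let $S^*$ be a nearest typical list. With probability $d_\omega(S)/\rho$, let $(a,a')$ be the entries of $S$ and $S^*$ at a random position where they differ. Otherwise let $a=a'=x_0$. Then

$$(P_S-P_{S^*})\phi^\omega=\rho\,\mathbb E[\phi^\omega(a)-\phi^\omega(a')].$$

Replacing this expectation by an average of $t$ independent copies (Maurey's argument) causes mean squared error at most $4\rho^2/t=16/n$. Hence some $\xi$ of the form (3) satisfies $\|(P_S-P)\phi^\omega-\xi\|\le6/\sqrt n$. Fix one such $\xi$ for each $(S,\omega)$.

*Step 3: the Gaussian.* The sample $T$ is independent of $(S,\omega)$. By McDiarmid's inequality, except with probability $\eta$,

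$$\|(P_T-P)\phi^\omega\|\le\big(1+\sqrt{2\ln(1/\eta)}\big)/\sqrt n .\tag{5}$$

Since $\eta\le1/18$, the vector $v=(P_S-P_T)\phi^\omega-\xi$ then has $\|v\|^2\le36\ln(1/\eta)/n$.

Consider the Gaussian densities with covariance $\tau^2I$ and centers $P_S\phi^\omega$ and $P_T\phi^\omega+\xi$. Their ratio at $z$ is $\exp(\|v\|^2/(2\tau^2)+\langle v,\zeta\rangle/\tau)$. Its mean over $\zeta$ is $e^{\|v\|^2/\tau^2}$, so it is at most $e^{\|v\|^2/\tau^2}/\eta$, except with probability $\eta$.

The guess uses this particular $\xi$ with probability at least $|X|^{-2t}$. Multiplying the bounds, the density of $(\omega,z)$ under the estimate is at most $e^{b_0}$ times its density under the guess, except with probability $4\eta$.

*Step 4: passing to $y$.* Let $\eta_{S,T}$ be the probability, given $S$ and $T$, that the last comparison fails. Let $F=\{y:\mu_S(y)>2e^{b_0}\mu'_T(y)\}$. Both procedures apply the same map to $(\omega,z)$, so

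$$\mu_S(F)\le e^{b_0}\mu'_T(F)+\eta_{S,T}\le\mu_S(F)/2+\eta_{S,T}.$$

Thus $\mathbb E\mu_S(F)\le2\,\mathbb E\eta_{S,T}\le8\eta$. ■

### B. The Algorithms

Put $N=2e^{b_0}/\eta$ and $b=\lceil\log_2(N/\eta)\rceil$. The seed consists of independent standard exponential variables $E_y$ for $y\in\mathcal Y$, and an independent uniformly random function $\mathrm{hash}:\mathcal Y\to\{0,1\}^b$.

---
**Algorithm 1** Sketch($S$)

**Input:** A list $S$ of points

**Output:** A string of $b$ bits

1. Let $y^*$ minimize $E_y/\mu_S(y)$ over all $y$ with $\mu_S(y)>0$.
2. **return** $\mathrm{hash}(y^*)$

---
**Algorithm 2** Test($\mathit{sketch}$, $T$, $Q$)

**Input:** The sketch of $S$, a list $T$ and a distribution $Q$

**Output:** REJECT, or an estimate $\hat D$ of $D=\|P_S-Q\|_{\mathcal H}$

1. Let $\mathcal L=\{y\in\mathcal Y:E_y\le N\mu'_T(y)\}$.
2. **if** no $y\in\mathcal L$ has $\mathrm{hash}(y)=\mathit{sketch}$ **then return** REJECT
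3. Choose any such $y$.
4. **return** $\hat D=\max_h|y_h-Qh|$

---

In the two-sample test, $T$ is the second sample and $Q=P_T$. In the one-sample test, $Q$ is the null distribution, and the tester makes $T$ by drawing $n$ points from $Q$. The same sketch serves both tests.

**Theorem 1:** For every $n\ge1$, the sketch has $O(L^2+L^9m(\epsilon)^2/n)$ bits, and the following hold.

(i) For all fixed $S$, $T$ and $Q$, the probability that Algorithm 2 returns a number $\hat D$ with $|\hat D-D|>\epsilon$ is at most $\delta$.

(ii) If $S$ and $T$ are independent i.i.d. samples from the same distribution, each of size at least $n$, the probability of REJECT is at most $\delta$.

*Proof:* Let $m=m(\epsilon)$. We have $k=O(mL^2)$, $\Lambda=O(L)$, $\beta=O(kL)$ and $\tau^{-2}=O(k^2L)$. So $V=O(m^2L^8/n)$, and the size bound follows.

The variables $E_y/\mu_S(y)$ are independent exponentials whose rates sum to 1. Hence $y^*$ has law $\mu_S$, and their minimum is a standard exponential variable.

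For (i), the expected size of $\mathcal L$ is at most $\sum_yN\mu'_T(y)=N$. The hash function is independent of $(\mathcal L,y^*)$. So a member of $\mathcal L$ other than $y^*$ matches the sketch with probability at most $N2^{-b}\le\eta$. By Lemma 2, $\max_h|y_h^*-P_Sh|\le\epsilon$ except with probability $2\eta$. Outside these events, any number returned is within $\epsilon$ of $D$.

For (ii), we have $E_{y^*}\le\mu_S(y^*)/\eta$ except with probability $\eta$. By Lemma 3, $\mu_S(y^*)\le2e^{b_0}\mu'_T(y^*)$ except with probability $8\eta$. Together these inequalities put $y^*$ in $\mathcal L$. ■

### C. Computational Analysis

For general $\mathcal H$, Algorithm 1 uses the whole sample, and neither algorithm is efficient. When the entire matrix $A$ has small norm $\gamma=\gamma_2(A)$, the tree is unnecessary and a standard random projection gives a streaming algorithm, as follows.

Write $h=\gamma\langle u_h,\phi\rangle$ with vectors of length at most 1, and let $v=(P_S-P_T)\phi$. As in (5), under the null hypothesis $\|v\|\le\rho_0=C\sqrt{L/n}$ with probability at least $1-\delta/2$. Let $R$ be a normalized Gaussian matrix with $s\ge CL$ rows, taken from the seed. By the Johnson-Lindenstrauss lemma, with probability at least $1-\delta/2$ it preserves all inner products among $v/\|v\|$ and the $u_h$ up to $C\sqrt{L/s}\le1/2$.

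Each stream keeps the running sum of $R\phi(x)$ and its length, from which the tester computes $Rv$. It rejects if $\|Rv\|>2\rho_0$. Otherwise $\|v\|\le4\rho_0$, and $\gamma\max_h|\langle Ru_h,Rv\rangle|$ is within $C\gamma\rho_0\sqrt{L/s}$ of the statistic. Thus guarantees (i) and (ii) hold for the two-sample statistic with $O(L+L^2\gamma^2/(n\epsilon^2))$ real counters per stream. For half-lines and boxes on $\{1,\dots,U\}^d$, with $d$ fixed, $\gamma=O(\log^dU)$ [19].

## VI. Lower Bound

In this section a two-sample test may be *interactive*. The holders of the two samples exchange at most $b$ bits in any number of rounds, and one of them announces the answer. We regard all private coins as part of the seed. Some two point masses are at distance $1$, so every test has $b\ge1$.

**Lemma 4:** Suppose there is a $b$-bit one-sample or interactive two-sample $(n,\epsilon)$-test. Then there is a function $Z$ of the seed and $2n$ observations, with at most $2^{b+1}$ values for each seed, that has the following property. Whenever $\|P-Q\|_{\mathcal H}>\epsilon$, the laws of $(\text{seed},Z)$ under $P$ and under $Q$ are at total variation distance at least $1/3$.

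*Proof:* In the one-sample case, let $Z$ be the sketch of the first $n$ observations. The tester for $Q$ distinguishes the two laws with advantage $1/3$.

In the two-sample case, give $n$ observations to each party and let $Z$ be the transcript together with the answer. Fix the seed, and let $p_{PQ}(a)$ be the probability that $Z=a$ when the parties sample from $P$ and $Q$. The inputs that produce $a$ form a rectangle, so $p_{PP}(a)p_{QQ}(a)=p_{PQ}(a)p_{QP}(a)$. Hence

$$\min\{p_{PP}(a),p_{QQ}(a)\}\le\tfrac12\big(p_{PQ}(a)+p_{QP}(a)\big).$$

Summed over accepting $a$ and averaged over the seed, this is at most $1/3$. For rejecting $a$, bound the minimum by $p_{PP}(a)$, which again contributes at most $1/3$. The two laws therefore overlap in mass at most $2/3$. ■

**Lemma 5:** Under the hypothesis of Lemma 4, every integer $k\ge1$ satisfies

$$\Gamma(k)^2\le C\epsilon^2\big(nb+bk\ln(2k)+k^2\big).$$

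*Proof:* *Step 1: a family of distributions.* By (F1), there is a matrix $M$ of $k$ columns of $A$, with weights $W,W'$, such that $\|W^{1/2}MW'^{1/2}\|_*=\Gamma(k)$. Repeat column $j$ exactly $\lceil kW'_{jj}\rceil$ times. Pad with copies of the zero column $x_0$ to obtain a matrix $B$ with $2k$ columns, belonging to points $x_1,\dots,x_{2k}$. Since $BB^\top\succeq kMW'M^\top$,

$$\|W^{1/2}B\|_*\ge\sqrt k\,\Gamma(k).\tag{6}$$

For $\theta\in[-1,1]^{2k}$, define $P_\theta$ as follows. Choose an index $i\in\{1,\dots,2k\}$ uniformly and toss a coin with heads probability $\alpha_i=(2+\theta_i)/4$. Output $x_i$ on heads and $x_0$ on tails. Then

$$\|P_{\theta+v}-P_\theta\|_{\mathcal H}=\|Bv\|_\infty/(8k).$$

Generate the $2n$ observations in this way, and let $r$ consist of the seed and all the indices. The law of $r$ does not depend on $\theta$. Lemma 4 remains true with $r$ in place of the seed, because revealing more cannot decrease total variation. Let $p_{\theta,r}(a)=\Pr_\theta[Z=a\mid r]$, a polynomial in $\theta$.

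*Step 2: $Z$ has little Fisher information.* This step follows [5]. Fix $\theta$ and $r$, and let $n^*$ be the largest number of occurrences of any index. Let $\psi$ be the gradient in $\theta$ of the log-likelihood of the coins.

A coin with index $i$ and outcome $o\in\{0,1\}$ contributes $(o-\alpha_i)/(4\alpha_i(1-\alpha_i))$ to $\psi_i$. This has mean zero and absolute value at most 1. So $\mathbb Ee^{\langle u,\psi\rangle}\le e^{n^*\|u\|^2/2}$ for every vector $u$.

For each possible value $a$, put $s_a=\nabla\ln p_{\theta,r}(a)=\mathbb E[\psi\mid Z=a]$. Jensen's inequality gives $p_{\theta,r}(a)e^{\langle u,s_a\rangle}\le e^{n^*\|u\|^2/2}$. Taking $u=s_a/n^*$ yields $\|s_a\|^2\le2n^*\ln(1/p_{\theta,r}(a))$. Since $Z$ has at most $2^{b+1}$ values,

$$\sum_ap_{\theta,r}(a)\|s_a\|^2\le2n^*(b+1).$$

The number of occurrences of each index is binomial with mean $n/k$. Therefore $\mathbb En^*\le\ln\mathbb Ee^{n^*}\le\ln(2k)+2n/k$.

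Let $f(\theta)=\prod_i\cos(\pi\theta_i/2)$ on the cube and $f=0$ elsewhere. Draw $\theta$ from the density $f^2$, and define $J=\mathbb E_{\theta,r}\sum_ap_{\theta,r}(a)s_as_a^\top$. We have shown that

$$\operatorname{tr}J\le2(b+1)\big(\ln(2k)+2n/k\big).\tag{7}$$

*Step 3: $Z$ is sensitive in every direction that the test must detect.* Suppose that $\|v\|\le1/\pi$ and $\|Bv\|_\infty>8k\epsilon$. We claim that $v^\top Jv\ge1/9$.

The function $f$ is Lipschitz. Its partial derivatives are orthogonal in $L_2$ and have norm $\pi/2$. Hence $\|f(\cdot+v)-f\|_2\le\pi\|v\|/2\le1/2$. By Cauchy-Schwarz, the densities $f^2$ and $f(\cdot+v)^2$ are at total variation distance at most $1/2$. So

$$\chi(\theta)=\min\{f(\theta)^2,f(\theta+v)^2\}$$

has integral at least $1/2$. Since $f^2$ is log-concave, $\chi(\theta)\le f(\theta+\lambda v)^2$ for $0\le\lambda\le1$.

Wherever $\chi(\theta)>0$, Lemma 4 applies to $P_\theta$ and $P_{\theta+v}$. Therefore

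$$\begin{aligned}
\frac13&\le\int\chi(\theta)\,\mathbb E_r\sum_a|p_{\theta+v,r}(a)-p_{\theta,r}(a)|\,d\theta\\
&\le\int_0^1\!\!\int f(\theta+\lambda v)^2\,\mathbb E_r\sum_a|\langle v,\nabla p_{\theta+\lambda v,r}(a)\rangle|\,d\theta\,d\lambda\\
&=\mathbb E_{\theta,r}\sum_ap_{\theta,r}(a)|\langle v,s_a\rangle|\ \le\ \sqrt{v^\top Jv}.
\end{aligned}$$

*Step 4: a factorization.* Let $G=9J+\pi^2I$. By Step 3, $v^\top Gv<1$ implies $\|Bv\|_\infty\le8k\epsilon$. Thus every row of $BG^{-1/2}$ has length at most $8k\epsilon$. By (6) and the Cauchy-Schwarz inequality for the Frobenius norm,

$$\sqrt k\,\Gamma(k)\le\|W^{1/2}BG^{-1/2}\|_F\,\|G^{1/2}\|_F\le8k\epsilon\sqrt{9\operatorname{tr}J+2\pi^2k}.$$

Squaring and substituting (7) proves the lemma. ■

**Theorem 2:** Let $n\ge\epsilon^{-2}$. Every $b$-bit one-sample $(n,\epsilon)$-test, and every $b$-bit interactive two-sample $(n,\epsilon)$-test, has

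$$b\ge\frac{c\,m(\epsilon)^2}{n\ln^4(2|\mathcal H|/\epsilon)} .$$

*Proof:* Let $m=m(\epsilon)$ and $L_0=\ln(2|\mathcal H|/\epsilon)$. The sampling bound after Definition 2 gives $m\le CnL_0$ and $\ln(2m)\le CL_0$. The first inequality settles the case $b>n$.

Otherwise put $k=\lceil\sqrt{nb}\,\rceil$, so that $b\le k\le2\sqrt{nb}$. If $k\ge m$ we are done. If $k<m$, Lemma 5 gives $\Gamma(k)\le C\sqrt{L_0}\,\epsilon k$. Observation 2 then gives $m\le CL_0^2k\le 2CL_0^2\sqrt{nb}$. ■

The theorem also limits working memory. An algorithm with $s$ bits of memory that makes $p$ passes over the first sample followed by the second gives an interactive test with $b\le2ps$.

## VII. Picking $\epsilon$

We first combine the two bounds.

**Theorem 3:** There is an absolute constant $C_0$ such that the following holds for every nontrivial family $\mathcal H$ on a finite domain, every $0<\epsilon\le1/2$ and every $n\ge C_0\epsilon^{-2}\ln(2|\mathcal H|)$. The least $b$ for which a $b$-bit $(n,\epsilon)$-test exists is

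$$\tilde\Theta\Big(1+\frac{m(\epsilon)^2}{n}\Big).$$

This holds for one-sample, two-sample and interactive two-sample tests.

*Proof:* The lower bound is Theorem 2 together with $b\ge1$.

For the upper bound, apply Theorem 1 with accuracy $\epsilon/4$ and $\delta=1/10$. By (2), the sketch has the stated size. Reject if Algorithm 2 returns REJECT or a value above $\epsilon/2$. For large $C_0$, with probability at least $9/10$, every sample is within $\epsilon/8$ of its source in $\|\cdot\|_{\mathcal H}$. On this event $D$ is within $\epsilon/4$ of the distance between the sources. So the test errs with probability at most $3/10$. ■

To imitate a particular uncompressed test, one needs a smaller $\epsilon$. Suppose that test rejects when $\sqrt nD>K$. Use Theorem 1 with $\epsilon=\kappa/\sqrt n$, for a constant $0<\kappa\le1/2$. Reject on REJECT, or when $\sqrt n\hat D>K-\kappa$. This has two consequences.

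- On any data that the uncompressed test rejects, the sketched test rejects with probability at least $1-\delta$. It loses at most $\delta$ in power against every alternative.
- Under the null hypothesis, the sketched test rejects with probability at most $\Pr[\sqrt nD>K-2\kappa]+2\delta$.

By (2), this choice changes $m$ by only a polylogarithmic factor from its value at $\epsilon_n=\sqrt{C_0\ln(2|\mathcal H|)/n}$. Imitating the test is therefore nearly as cheap as merely detecting distance $\epsilon_n$.

The table evaluates the bound for three families. Here $d$ is fixed, $n$ is large, and $U$ and $2^r$ lie between $n$ and $n^{O(1)}$. All entries are correct up to powers of $\log n$.

| Family | $\Gamma(k)$ for $k\le n$ | $m(\epsilon_n)$ | Sketch bits |
|---|---|---|---|
| Half-lines, or boxes in $\{1,\dots,U\}^d$ | $1$ | $n^{1/2}$ | $1$ |
| Halfspaces in $\{1,\dots,U\}^d$, $d\ge2$ | $k^{1/2-1/(2d)}$ | $n^{d/(d+1)}$ | $n^{(d-1)/(d+1)}$ |
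| Parities on $\{0,1\}^r$ | $k^{1/2}$ | $n$ | $n$ |

The first row uses $\gamma_2(A)=O(\log^dU)$. For the second, $\Gamma(k)$ agrees up to logarithmic factors with the largest discrepancy of at most $k$ points [19]. For halfspaces this discrepancy is $O(k^{1/2-1/(2d)})$ [18], and a grid attains that order [2]. The upper bound of [18] holds for every family of fixed VC dimension $d\ge2$, so the sketch bound does too when $|X|\le n^{O(1)}$.

For the third row, $\Gamma(k)\le\sqrt k$ by (1). Conversely, $A$ contains the $0/1$ form of a Hadamard matrix of order $2^j$ for each $j\le r$. By (F1) and the triangle inequality, this has $\gamma_2$ norm at least $(2^{j/2}-1)/2$.

In each row, Observations 1 and 2 then give $m(\epsilon_n)$, and Theorem 3 gives the sketch size.

## VIII. Conclusions

For every KS test on a finite domain, once there are enough independent observations to perform it, the optimal sketch has $\tilde\Theta(1+m(\epsilon)^2/n)$ bits. This determines how much cheaper testing is than keeping an $\epsilon$-approximation, and which KS tests allow a polynomial reduction of the data. It also shows that interaction, or exact knowledge of the null distribution by the tester, saves at most polylogarithmic factors.

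Three questions remain open. Our general construction compresses only one of the two samples, and we do not know whether the same size suffices when both are compressed. We have not bounded its working memory or made it efficient. Finally, we have not optimized the logarithmic factors, and the right dependence on $\ln|X|$ and $\ln|\mathcal H|$ is unknown.
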